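# SHARP SOLVABILITY RATES AND A CRITICAL DIMENSION FOR THE SAA METHOD FOR A STOCHASTIC EXTENDED VERTICAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how rarely the sample average approximation (SAA) of a solvable stochastic extended vertical linear complementarity problem can have a solution. The random blocks are symmetric positive definite, and the data have a bounded joint density and finite moments of all orders. With two random blocks, $n$ unknowns and $N$ samples, the SAA problem is solvable with probability of order at least $N^{-\frac12\lfloor(2n-1)/5\rfloor}$, and this order is attained. For $n\le7$, almost surely every true solution is a cluster point of SAA solutions. For $n\ge 8$, there is a uniquely solvable problem whose SAA almost surely has no solution for all large $N$. Both statements are extended to any number of blocks. They follow from a formula for the exact order of the probability that a given solution survives sampling, which needs no regularity of that solution.

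**AMS Subject Classification:** 90C33, 90C15, 60G50

**Key Words:** sample average approximation, stochastic extended vertical linear complementarity problem, solvability, lower bound, recurrence

## 1. Introduction

Let $k\ge2$. We study the stochastic extended vertical linear complementarity problem (SEVLCP) of finding $x\in\mathbb R^n$ with

$$\min\{x,\ \bar M_1x+\bar q_1,\ \dots,\ \bar M_kx+\bar q_k\}=0, \tag{1}$$

where $\bar M_i=\mathbb E[M_i(\xi)]$, $\bar q_i=\mathbb E[q_i(\xi)]$, $\xi$ is a random vector, the matrices $M_i(\xi)$ are symmetric, and the minimum is componentwise. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the SAA method replaces the true problem (1) by

$$\min\{x,\ \widehat M_1^Nx+\widehat q_1^N,\ \dots,\ \widehat M_k^Nx+\widehat q_k^N\}=0, \tag{2}$$

where $\widehat M_i^N$ and $\widehat q_i^N$ are the averages over the first $N$ samples.

The method is well understood under regularity conditions; see Gürkan, Özge and Robinson [5], King and Rockafellar [7], [11, Section 5.2] and, for exponential rates, Chen, Shapiro and Sun [2]. For (1) the standard condition is the row $\mathcal W$-property, which characterizes unique solvability for all constant terms [4]. Wu, Li and Wang [12] proved perturbation bounds under this property. They also observed that mixing the rows of two symmetric positive definite matrices can produce a singular matrix [12, Remark 3.3].

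Zhang, Shan and Chi [13, Theorem 3] state that positive definiteness alone suffices when $k=2$: if (1) has a solution, then almost surely (2) has solutions for all large $N$ that converge to it. Their proof takes the generalized Jacobian of the minimum to be the convex hull of the blocks. However, the minimum selects a block separately in each row, and we shall see that the statement is false.

This raises the question of what solvability of (1) does imply about (2). The results above do not cover singular solutions, and we know of no earlier polynomial rate for the solvability probability there. We answer the question for nondegenerate noise, meaning data with a bounded joint density and all moments finite.

- Each solution $\bar x$ has an integer *defect* $d(\bar x)$. The probability that (2) has a solution near $\bar x$ has exact order $N^{-d(\bar x)/2}$. Almost surely, the cluster points of SAA solutions are exactly the solutions of defect at most two (Theorem 4).
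- For positive definite blocks we find the largest possible defect for every $n$ and $k$. It is $\lfloor(2n-1)/5\rfloor$ when $k=2$ (Lemmas 5 and 6).
- Hence, for $k=2$, the conclusion of [13] holds along a subsequence if $n\le7$. For every $n\ge8$ it can happen that (2) is almost surely solvable only finitely often (Theorem 7).

Our volume estimate uses the change of variables behind the Kac–Rice formula. The threshold at defect two has the same origin as Pólya's recurrence theorem, and we prove it by the classical second moment method. The bound on the defect uses Rado's theorem on independent transversals.

Section 2 contains the results and their proofs. Section 3 gives explicit examples.

We use the following notation. Norms are Euclidean, $B(z,\rho)$ is the open ball, and $[n]=\{1,\dots,n\}$. The data $w=(M_1,q_1,\dots,M_k,q_k)$ with symmetric $M_i$ form a Euclidean space $\mathcal D$ of dimension $D$. We write $W$ for the random data, $\bar w$ for its mean and $\widehat W_N$ for the sample mean. We always put $M_0=I$ and $q_0=0$. A point $x$ is *feasible* for $w$ if $M_ix+q_i\ge0$ for $0\le i\le k$.

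Positive constants $c,C$ may change from line to line. They may depend on the problem, the law of $W$ and a fixed neighborhood, but never on $N$, $\varepsilon$ or $\rho$. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$ for all large $N$.

A *selection* is a map $\sigma:[n]\to\{0,\dots,k\}$. Row $j$ of $(M_\sigma,q_\sigma)$ is row $j$ of $(M_{\sigma(j)},q_{\sigma(j)})$. The solution set for the data $w$ is the union of the polyhedra

$$P_\sigma(w)=\{x \text{ feasible for } w:\ M_\sigma x+q_\sigma=0\}.$$

We abbreviate $P_\sigma=P_\sigma(\bar w)$.

**Definition 1.** For $P_\sigma\ne\emptyset$ let $d_\sigma=\dim\ker\bar M_\sigma-\dim P_\sigma\ge0$. The *defect* of a solution $\bar x$ of (1) is

$$d(\bar x)=\min\{d_\sigma:\ \bar x\in P_\sigma\}.$$

## 2. Main Results

The first assumption is that of [13]. The second says that the noise is nondegenerate.

**Assumption 1.** $M_1(\xi),\dots,M_k(\xi)$ are positive definite almost surely.

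**Assumption 2.** $W$ has a bounded density on $\mathcal D$ and finite moments of all orders.

We begin with standard estimates for the random walk $Z_N=N(\widehat W_N-\bar w)$.

**Lemma 2.** *Suppose Assumption 2 holds.*

*(a) For each $\beta\ge2$, $\ \mathrm P(\|Z_N\|\ge t)\le C(1+t/\sqrt N)^{-\beta}$ for all $t\ge0$ and $N\ge1$.*

*(b) For each $R>0$ and all large $N$, the density of $Z_N$ is at least $cN^{-D/2}$ on $B(0,R\sqrt N)$.*

*(c) Let $\tau\ge0$, and let $G\subset\mathcal D$ be a Borel set with $\operatorname{vol}(G\cap B(0,\rho))\le\Lambda\rho^\tau$ for all $\rho>0$. Then*

$$\mathrm P(Z_N\in G)\le C\Lambda N^{(\tau-D)/2}\qquad(N\ge2),$$

*where $C$ depends only on $\tau$ and the law of $W$.*

*Proof.* The Marcinkiewicz–Zygmund inequality [3] gives $\mathbb E\|Z_N\|^\beta\le CN^{\beta/2}$, which implies (a).

The local limit theorem [1, Theorem 19.1] applies to summands with a bounded density and finite covariance. It says that the density of $Z_N/\sqrt N$ converges uniformly to a nondegenerate Gaussian density. This gives (b). It also gives $\sup\varphi_N\le CN^{-D/2}$ for all $N$, where $\varphi_N$ is the density of $Z_N$.

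For (c), write $N=N_1+N_2$ with $N_1,N_2\ge N/3$. If two vectors add up to $z$, one of them has norm at least $\|z\|/2$. Hence

$$\begin{aligned}\varphi_N(z)&\le \sup\varphi_{N_2}\cdot\mathrm P(\|Z_{N_1}\|\ge\|z\|/2)+\sup\varphi_{N_1}\cdot\mathrm P(\|Z_{N_2}\|\ge\|z\|/2)\\&\le CN^{-D/2}(1+\|z\|/\sqrt N)^{-\tau-2}.\end{aligned}$$

Summing over dyadic shells gives

$$\mathrm P(Z_N\in G)\le CN^{-D/2}\sum_{l\ge0}2^{-l(\tau+2)}\Lambda(2^l\sqrt N)^\tau\le C\Lambda N^{(\tau-D)/2}.\qquad\square$$

The next lemma measures the perturbations under which a piece of the solution set survives.

**Lemma 3.** *Let $U\subset\mathbb R^n$ be an open ball meeting $P_\sigma$. Put $d=d_\sigma$ and*

$$\Sigma=\{h\in\mathcal D:\ P_\sigma(\bar w+h)\cap U\neq\emptyset\}.$$

*(a) For all $\varepsilon>0$, $\ \operatorname{vol}(\Sigma\cap B(0,\varepsilon))\le C\varepsilon^{D+d}$.*

*(b) For all small $\varepsilon>0$ there is a compact set $T_\varepsilon\subset\Sigma\cap B(0,C\varepsilon)$ with $\operatorname{vol}T_\varepsilon\ge c\varepsilon^{D+d}$ and*

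$$\operatorname{vol}(T_\varepsilon\cap B(h,\rho))\le C\varepsilon^{2d}\rho^{D-d}\qquad\text{for all } h\in\mathcal D,\ \rho>0. \tag{3}$$

*Proof.* The set $\Sigma$ is semialgebraic, hence Borel. Let $S=\{j:\sigma(j)\ne0\}$ and $a=|S|$. Every $P_\sigma(w)$ lies in the coordinate subspace $\mathbb R^S$. Put

$$A=(\bar M_\sigma)_{SS},\qquad b=(\bar q_\sigma)_S,\qquad \nu=\dim\ker A,\qquad s=\dim P_\sigma .$$

Then $d=\nu-s$. Empty determinants and the volume of $\mathbb R^0$ are taken to be $1$.

Write $h=(E,e,e')$. Here $E=(E_1,\dots,E_k)$ perturbs the matrices, $e\in\mathbb R^S$ perturbs $b$, and $e'$ perturbs the other $kn-a$ entries of $\bar q_1,\dots,\bar q_k$. Let $\Delta(E)$ be the resulting perturbation of $A$, which is linear in $E$. The selected equations become

$$e=-b-(A+\Delta(E))x,\qquad x\in\mathbb R^S. \tag{4}$$

Let the columns of $L$ and $R$ be orthonormal bases of $\ker A^T$ and $\ker A$. The singular value decomposition of $A$ gives, uniformly for bounded $E$,

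$$\det(A+\varepsilon\Delta(E))=c_A\,\varepsilon^\nu\det(L^T\Delta(E)R)+O(\varepsilon^{\nu+1}),\qquad c_A\ne0. \tag{5}$$

(a) It suffices to treat $\varepsilon\le1$. Let $\|h\|<\varepsilon$ and $x\in P_\sigma(\bar w+h)\cap U$. Then $x$ violates the constraints defining $P_\sigma$ by at most $C\varepsilon$. By Hoffman's theorem [6], the distance to the nonempty solution set of a fixed linear system is at most a constant times the largest violation. Therefore $x$ belongs to

$$X=\{x\in U\cap\mathbb R^S:\ \operatorname{dist}(x,P_\sigma)\le C\varepsilon\},$$

whose $a$-dimensional volume is at most $C\varepsilon^{a-s}$. For fixed $E$, (4) and (5) confine $e$ to a set of volume at most $C\varepsilon^{\nu}\varepsilon^{a-s}=C\varepsilon^{a+d}$. Integration over the remaining $D-a$ coordinates proves (a).

(b) We first show that symmetry does not force the leading term of (5) to vanish. Using the singular value decomposition of $L^TR$, choose the two bases so that $L^TR=\Gamma$ is diagonal. Let every $E_i$ be the symmetric matrix $LR^T+RL^T$, extended by zeros outside $S\times S$. Then $L^T\Delta(E)R=I+\Gamma^2$ is nonsingular. By continuity there is a closed ball $\mathcal E$ of positive radius in the space of all $E$ such that, for small $\varepsilon$,

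$$|\det(A+\Delta(E))|\ge c\varepsilon^\nu\qquad(E\in\varepsilon\mathcal E). \tag{6}$$

Choose a closed $s$-dimensional ball $Q\subset P_\sigma\cap U$ and set $X_\varepsilon=Q+[0,\varepsilon]^S$. For small $\varepsilon$ this set consists of nonnegative points of $U$, and its volume is at least $c\varepsilon^{a-s}$. Since the points of $Q$ are feasible, there is a constant $K$ such that every entry of $(\bar M_i+E_i)x+\bar q_i$ is at least $-K\varepsilon$ for $x\in X_\varepsilon$ and $E\in\varepsilon\mathcal E$. Define

$$T_\varepsilon=\{(E,e,e'):\ E\in\varepsilon\mathcal E,\ \ e\in-b-(A+\Delta(E))X_\varepsilon,\ \ e'\in[K\varepsilon,(K+1)\varepsilon]^{kn-a}\}.$$

For $h\in T_\varepsilon$, some $x\in X_\varepsilon$ satisfies (4), and the choice of $e'$ makes this $x$ feasible. Thus $T_\varepsilon\subset\Sigma$. By (6),

$$\operatorname{vol}T_\varepsilon\ge c\,\varepsilon^{D-a}\varepsilon^\nu\varepsilon^{a-s}=c\,\varepsilon^{D+d}.$$

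Write $x=y+z$ with $y\in Q$ and $z\in[0,\varepsilon]^S$. Since $Ay+b=0$, equation (4) reads

$$e=-\Delta(E)y-Az-\Delta(E)z.$$

So $e=O(\varepsilon)$, and $T_\varepsilon\subset B(0,C\varepsilon)$. Moreover, for fixed $E$ the vector $e$ lies within $C\varepsilon^2$ of the affine space

$$-\Delta(E)\operatorname{aff}Q+\operatorname{range}A,$$

which has dimension at most $s+a-\nu=a-d$. Enlarge it to dimension exactly $a-d$. Its $C\varepsilon^2$-neighborhood meets any ball of radius $\rho$ in $\mathbb R^S$ in volume at most $C\varepsilon^{2d}\rho^{a-d}$. Integration over the other $D-a$ coordinates gives (3). $\square$

We can now describe what sampling does to an arbitrary solution. A *cluster point of SAA solutions* is a limit of solutions $x_N$ of (2) along some sequence of sample sizes tending to infinity.

**Theorem 4.** *Suppose Assumption 2 holds.*

*(i) For every solution $\bar x$ of (1) and every sufficiently small $\delta>0$,*

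$$\mathrm P\big(\text{(2) has a solution in }B(\bar x,\delta)\big)\asymp N^{-d(\bar x)/2}.$$

*(ii) With probability one, the cluster points of SAA solutions are exactly the solutions $\bar x$ of (1) with $d(\bar x)\le2$.*

*Proof.* Fix $\sigma,U,d,\Sigma$ as in Lemma 3. For large $N$ consider the events

$$H_N=\{P_\sigma(\widehat W_N)\cap U\ne\emptyset\}=\{Z_N\in N\Sigma\},\qquad H_N'=\{Z_N\in NT_{1/\sqrt N}\}\subset H_N .$$

Lemma 3(a) gives $\operatorname{vol}(N\Sigma\cap B(0,\rho))\le CN^{-d}\rho^{D+d}$, so Lemma 2(c) gives $\mathrm P(H_N)\le CN^{-d/2}$. The set $NT_{1/\sqrt N}$ lies in $B(0,C\sqrt N)$ and has volume at least $cN^{(D-d)/2}$, so Lemma 2(b) gives $\mathrm P(H_N')\ge cN^{-d/2}$. Thus

$$\mathrm P(H_N)\asymp\mathrm P(H_N')\asymp N^{-d/2}. \tag{7}$$

If $d\ge3$, the Borel–Cantelli lemma shows that almost surely only finitely many $H_N$ occur.

Let $d\le2$. By (3), every translate of $N'T_{1/\sqrt{N'}}$ meets $B(0,\rho)$ in volume at most $C\rho^{D-d}$, uniformly in $N'$. For $N<N'$, condition on $Z_N$ and apply Lemma 2(c) to the increment $Z_{N'}-Z_N$. This gives

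$$\mathrm P(H'_N\cap H'_{N'})\le C\,\mathrm P(H'_N)\,(N'-N)^{-d/2},$$

the case $N'-N=1$ being trivial. Put $g(t)=\sum_{N\le t}N^{-d/2}$, which tends to infinity. For large $t$,

$$\sum_{N\le t}\mathrm P(H'_N)\ge c\,g(t),\qquad \sum_{N,N'\le t}\mathrm P(H'_N\cap H'_{N'})\le C\,g(t)^2 .$$

By the Kochen–Stone lemma [8], when the first sum diverges, the probability of infinitely many $H_N'$ is at least the upper limit of its square divided by the second sum. This probability is therefore positive. The event is invariant under finite permutations of the samples, so it has probability one by the Hewitt–Savage law [3]. We have proved that

$$\mathrm P(H_N\text{ infinitely often})=\begin{cases}1,&d_\sigma\le2,\\0,&d_\sigma\ge3.\end{cases} \tag{8}$$

We also use the immediate closedness property

$$w_t\to\bar w,\quad x_t\in P_\sigma(w_t),\quad x_t\to x\quad\Longrightarrow\quad x\in P_\sigma . \tag{9}$$

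(i) Take $\delta$ so small that the closure of $U=B(\bar x,\delta)$ misses every $P_\sigma$ not containing $\bar x$. By (9) and compactness, there is $\eta>0$ such that, for these $\sigma$, $P_\sigma(w)$ misses $U$ whenever $\|w-\bar w\|\le\eta$. By Lemma 2(a), $\mathrm P(\|\widehat W_N-\bar w\|>\eta)$ decays faster than every power of $N$. Applying (7) to the remaining selections proves (i).

(ii) Almost surely, $\widehat W_N\to\bar w$ and the outcome given by (8) occurs for every $\sigma$ and every rational ball meeting $P_\sigma$. On this event, every point of a piece with $d_\sigma\le2$ is a cluster point. Conversely, let $x$ be a cluster point. Along a subsequence, the approximating solutions lie in $P_\sigma(\widehat W_N)$ for a single $\sigma$. Then $x\in P_\sigma$ by (9). Using a rational ball containing $x$, we get $d_\sigma\le2$. $\square$

Positive definiteness has not been used so far. Its role is to limit the defect. For $r\ge1$ put

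$$n_k(r)=r+\Big\lceil\frac r{k-1}\Big\rceil+\Big\lceil\frac{r+1}k\Big\rceil .$$

We use the deficiency form of Rado's theorem ([10]; see [9, Section 11.2]). If $\mathcal A_1,\dots,\mathcal A_n$ are nonempty finite sets of vectors, then

$$\max_{z_j\in\mathcal A_j}\operatorname{rank}(z_1,\dots,z_n)=\min_{J\subset[n]}\Big(\dim\operatorname{span}\bigcup_{j\in J}\mathcal A_j+n-|J|\Big). \tag{10}$$

**Lemma 5.** *Let $\bar M_1,\dots,\bar M_k$ be positive definite. If (1) has a solution $\bar x$ of defect $r\ge1$, then $n\ge n_k(r)$.*

*Proof.* Among the pieces $P_\sigma$ containing $\bar x$, choose one, $P$, that is maximal under inclusion. Let $x^\circ$ lie in its relative interior. Denote row $j$ of $\bar M_i$ by $\ell_{ij}$, for $0\le i\le k$. Call $(i,j)$ *active* if $(\bar M_ix^\circ+\bar q_i)_j=0$. An active constraint vanishes on all of $P$. For $J\subset[n]$ put

$$V(J)=\operatorname{span}\{\ell_{ij}:\ j\in J,\ (i,j)\text{ active}\},\qquad V=V([n]).$$

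Then $\dim P=n-\dim V$.

Call a selection $\sigma$ active if all pairs $(\sigma(j),j)$ are active. For such $\sigma$ we have $P_\sigma\supset P$, and so $P_\sigma=P$ by maximality. Therefore

$$r\le d_\sigma=\dim V-\operatorname{rank}\bar M_\sigma .$$

Apply (10) to the sets of active rows. It yields an active $\sigma$ and a set $J$ with $\operatorname{rank}\bar M_\sigma=p+m$, where $p=\dim V(J)$ and $m=n-|J|$. Hence

$$r+p+m\le\dim V\le n. \tag{11}$$

We first bound $p$. Let $J_i=J\cap\sigma^{-1}(i)$. For each $i\ge1$, the principal submatrix of $\bar M_\sigma$ on $J_0\cup J_i$ is block triangular, with diagonal blocks $I$ and $(\bar M_i)_{J_iJ_i}$. It is nonsingular, so $p\ge|J_0|+|J_i|$. Summation over $i$ gives $kp\ge|J|$. By (11), $|J|=n-m\ge r+p$. Thus

$$(k-1)p\ge r. \tag{12}$$

We next bound $m$. Clearly $\dim V\le p+(k+1)m$, so (11) forces $m\ge1$. Suppose that $\dim V=p+(k+1)m$. Then all $(k+1)m$ rows $\ell_{ij}$ with $j\notin J$ are active, and they are linearly independent modulo $V(J)$.

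Choose $j\notin J$ and $i\ne\sigma(j)$. There is a vector $z$ with $\ell_{ij}z=1$ that is annihilated by every other active row. For small $t>0$, the point $x^\circ+tz$ lies in $P_\sigma=P$, although the active constraint $(i,j)$ does not vanish there. This contradiction gives $\dim V\le p+(k+1)m-1$. By (11),

$$km\ge r+1. \tag{13}$$

Together, (11)–(13) give $n\ge n_k(r)$. $\square$

The following construction attains this bound.

**Lemma 6.** *Let $r\ge1$ and $n\ge n_k(r)$. There are integer data $\bar w$, with symmetric positive definite $\bar M_1,\dots,\bar M_k$, that have exactly one feasible point $\bar x$. This point solves (1), and $d(\bar x)\ge r$.*

*Proof.* Put $p=\lceil r/(k-1)\rceil$ and $m=n-r-p$, so that $km\ge r+1$. Write $r=r_1+\dots+r_p$ with $1\le r_g\le k-1$. Name the $n$ coordinates

$$u_{gl}\quad(g\in[p],\ l\in[r_g]),\qquad v_g\quad(g\in[p]),\qquad y_j\quad(j\in[m]).$$

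Say that block $l$ *owns* $u_{gl}$ and that block $k$ owns $v_g$. Let $\mathcal N_i$ be the set of $u$- and $v$-coordinates not owned by block $i$. Define linear forms

$$f_1=v_1-\sum_lu_{1l}+(k+1)\sum_jy_j,\qquad f_g=v_g-\sum_lu_{gl}\quad(g\ge2).$$

We also define a linear form $\gamma_{ij}$ for each pair $(i,j)\in[k]\times[m]$. Set $\gamma_{11}=\sum_gv_g$. Assign to the $r$ coordinates $u_{gl}$ distinct pairs other than $(1,1)$, giving $u_{1l}$ the pair $(l+1,1)$. This is possible because $km\ge r+1$. If $(i,j)$ is assigned to $u_{gl}$, set

$$\gamma_{ij}=\begin{cases}-u_{gl},&i\ne l,\\-u_{gl}-f_g,&i=l.\end{cases}$$

Set all remaining $\gamma_{ij}$ to zero. The second case occurs only for $g\ge2$, and in that case $u_{gl}$ cancels. Thus $\gamma_{ij}$ involves only coordinates in $\mathcal N_i$. Moreover, for certain integers $\lambda_g$,

$$\sum_jy_j+\sum_{i,j}(y_j+\gamma_{ij})=f_1+\sum_{g\ge2}\lambda_gf_g . \tag{14}$$

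Define symmetric integer matrices by

$$x^T\bar M_ix=\sum_gf_g^2+\sum_j(y_j+\gamma_{ij})^2+\sum_{z\in\mathcal N_i}z^2 .$$

If this expression is zero, then the coordinates in $\mathcal N_i$ vanish, and hence so does $y$. The equations $f_g=0$ then force the coordinates owned by $i$ to vanish, since each $f_g$ contains at most one of them. So $\bar M_i$ is positive definite. Differentiation gives

$$(\bar M_kx)_{v_g}=f_g,\qquad(\bar M_lx)_{u_{gl}}=-f_g,\qquad(\bar M_ix)_{y_j}=(k+1)f_1+y_j+\gamma_{ij}. \tag{15}$$

Let $\bar x$ have all $u$- and $v$-coordinates equal to $1$ and $y=0$. Put $\bar q_i=-\bar M_i\bar x+\chi_i$, where $\chi_i$ is the indicator vector of $\mathcal N_i$. At $\bar x$, all constraints in a $y$-row vanish. In each other row, exactly the owner's constraint vanishes and the rest equal $1$. So $\bar x$ solves (1).

Suppose $\bar x+x$ is feasible, and evaluate all forms at $x$. The first two identities in (15) give $f_g\ge0$ and $-f_g\ge0$, so $f_g=0$ for all $g$. The $y$-rows then give $y_j\ge0$ and $y_j+\gamma_{ij}\ge0$. By (14) these numbers add up to zero, so all $y_j$ and $\gamma_{ij}$ vanish. It follows that $u=0$, and then $v=0$. Hence $\bar x$ is the only feasible point.

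Finally, if $\bar x\in P_\sigma$, then $\sigma$ selects the owner in each of the $r+p$ rows indexed by $u$ and $v$. By (15), these rows span a space of dimension $p$. So $\dim\ker\bar M_\sigma\ge r$, while $\dim P_\sigma=0$. $\square$

Let $r_k(n)$ be the largest $r\ge1$ with $n_k(r)\le n$. Such an $r$ exists exactly when $n\ge3$, and we put $r_k(1)=r_k(2)=0$. Since $n_2(r)=\lceil(5r+1)/2\rceil$, we have

$$r_2(n)=\Big\lfloor\frac{2n-1}5\Big\rfloor .$$

The *critical dimension* is $n_k(3)$. It equals $8$ for $k=2$, $7$ for $k=3$, and $5$ for $k\ge4$.

**Theorem 7.** *Let $k\ge2$ and $r=r_k(n)$.*

*(i) Suppose Assumptions 1 and 2 hold. For each solution $\bar x$ of (1) and each $\delta>0$, there is $c>0$ such that, for all large $N$,*

$$\mathrm P\big(\text{(2) has a solution in }B(\bar x,\delta)\big)\ge cN^{-r/2}.$$

*If $n<n_k(3)$, then with probability one the set of cluster points of SAA solutions equals the solution set of (1).*

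*(ii) For each $n\ge3$ there are integer data $\bar w$ with symmetric positive definite blocks such that (1) has a unique solution and, for every law with mean $\bar w$ satisfying Assumption 2,*

$$\mathrm P\big(\text{(2) has a solution in }\mathbb R^n\big)\asymp N^{-r/2}.$$

*If $n\ge n_k(3)$, then with probability one (2) has no solution for all large $N$. Some of these laws also satisfy Assumption 1.*

*Proof.* (i) The mean matrices are positive definite, so Lemma 5 gives $d(\bar x)\le r$ for every solution. Also, $r\le2$ when $n<n_k(3)$. Both claims follow from Theorem 4.

(ii) Take $\bar w$ and $\bar x$ from Lemma 6. By Lemmas 5 and 6, $d(\bar x)=r$. Fix $\delta$ as in Theorem 4(i).

We claim that, for some $\eta>0$, every feasible point for data $w$ with $\|w-\bar w\|\le\eta$ lies in $B(\bar x,\delta)$. Otherwise there are $w_t\to\bar w$ with feasible points $x_t\notin B(\bar x,\delta)$. A bounded subsequence would give a second feasible point for $\bar w$. If $\|x_t\|\to\infty$, a cluster point $z$ of $x_t/\|x_t\|$ satisfies $\bar M_iz\ge0$ for $0\le i\le k$, and $\bar x+z$ is a second feasible point. Both cases contradict Lemma 6, which proves the claim.

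By Lemma 2(a), the probability that (2) has a solution outside $B(\bar x,\delta)$ therefore decays faster than every power of $N$. Theorem 4(i) now gives the stated order. If $n\ge n_k(3)$, then $r\ge3$, so the probabilities are summable and the Borel–Cantelli lemma applies.

The uniform law on a sufficiently small ball around $\bar w$ satisfies both assumptions. $\square$

## 3. Examples

We take $k=2$, as in [13]. Table 1 lists the values given by Theorem 7.

**Table 1:** Worst case over solvable problems satisfying Assumptions 1 and 2

| $n$ | Order of the probability that (2) is solvable | Is (2) almost surely solvable for infinitely many $N$? |
|---|---|---|
| 1, 2 | $1$ | always |
| 3, 4, 5 | $N^{-1/2}$ | always |
| 6, 7 | $N^{-1}$ | always |
| 8, 9, 10 | $N^{-3/2}$ | not always |
| 11, 12 | $N^{-2}$ | not always |

**Example 1.** For $r=1$ and $n=3$, Lemma 6 gives

$$\bar M_1=\begin{pmatrix}1&-1&-3\\-1&3&4\\-3&4&10\end{pmatrix},\quad \bar q_1=\begin{pmatrix}0\\-1\\-1\end{pmatrix},\quad \bar M_2=\begin{pmatrix}3&-1&-4\\-1&1&3\\-4&3&10\end{pmatrix},\quad \bar q_2=\begin{pmatrix}-1\\0\\1\end{pmatrix}.$$

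The unique solution is $(1,1,0)^T$. If $W$ is uniform on a small ball around these data, the hypotheses of [13, Theorem 3] hold. Yet (2) is solvable only with probability of order $N^{-1/2}$.

**Example 2.** In the critical dimension write $x=(u_1,u_2,u_3,v_1,v_2,v_3,y_1,y_2)^T$ and

$$F=(v_1-u_1+3y_1+3y_2)^2+(v_2-u_2)^2+(v_3-u_3)^2 .$$

Lemma 6 with $r=3$ gives

$$\begin{aligned}x^T\bar M_1x&=F+(y_1+v_1+v_2+v_3)^2+(y_2-v_3)^2+\|v\|^2,\\ x^T\bar M_2x&=F+(y_1-u_1)^2+(y_2-u_2)^2+\|u\|^2,\\ \bar q_1&=(0,0,0,-3,-3,-4,-3,1)^T,\\ \bar q_2&=(-1,-1,0,0,0,0,1,1)^T.\end{aligned}$$

The unique solution is $(1,1,1,1,1,1,0,0)^T$. For every law with this mean that satisfies Assumption 2, almost surely only finitely many SAA problems are solvable.

**Example 3.** With one more unknown, the same behavior occurs even though every SAA problem is strictly feasible. Take the data of Theorem 7(ii), let $\mathbf 1$ be the all-ones vector, and put

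$$\bar M_i'=\begin{pmatrix}\bar M_i&\mathbf 1\\ \mathbf 1^T&\mu\end{pmatrix},\qquad \bar q_i'=\begin{pmatrix}\bar q_i\\1\end{pmatrix},\qquad \mu>\max_i\mathbf 1^T\bar M_i^{-1}\mathbf 1 .$$

Let the data be uniform on a small ball around this point. Then each sample average has positive definite blocks with positive last row and column, and the last entry of each $\widehat q_i^N$ is positive.

All constraints hold strictly at $(\mathbf 1,t)$ for large $t$. At any solution $(x,t)$, the last row forces $t=0$. The SAA solutions are therefore exactly the points $(x,0)$ for which $x$ solves the SAA problem formed from the leading $n$-dimensional data. Those data have mean $\bar w$ and satisfy Assumption 2, so the conclusions of Theorem 7(ii) about solvability carry over.

**Example 4.** Assumption 2 cannot be omitted from Theorem 7(i). In Example 1, keep the matrices fixed and let only $(q_1,q_2)$ be uniform on a small ball around its mean. By (9) and the claim in the proof of Theorem 7(ii), any SAA solution must use block 1 in the first row and block 2 in the second. These two matrix rows are negatives of each other, so solvability requires

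$$(\widehat q_1^N)_1+(\widehat q_2^N)_2=0 .$$

This event has probability zero. Hence, almost surely, (2) is unsolvable for every $N$.

## References

[1] R.N. Bhattacharya, R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, New York, 1976.

[2] X. Chen, A. Shapiro, H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, **29** (2019), 135-161.

[3] Y.S. Chow, H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed., Springer, New York, 1997.

[4] M.S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **15** (1994), 779-795.

[5] G. Gürkan, A.Y. Özge, S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.*, **84** (1999), 313-333.

[6] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263-265.

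[7] A.J. King, R.T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Math. Oper. Res.*, **18** (1993), 148-162.

[8] S. Kochen, C. Stone, A note on the Borel–Cantelli lemma, *Illinois J. Math.*, **8** (1964), 248-251.

[9] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[10] R. Rado, A theorem on independence relations, *Quart. J. Math. Oxford*, **13** (1942), 83-89.

[11] A. Shapiro, D. Dentcheva, A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[12] S. Wu, W. Li, H. Wang, The perturbation bound of the extended vertical linear complementarity problem, arXiv:2210.01268 (2022).

[13] J. Zhang, W.-B. Shan, H.-Y. Chi, Convergence analysis of SAA method for a stochastic extended vertical linear complementarity problem, *Int. J. Pure Appl. Math.*, **114** (2017), 603-609.
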